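# COMBINING ARBITRARY REGRESSION QUANTILE ESTIMATORS: THE MINIMAX REMAINDER FOR EVERY INTEGRABLE RESPONSE

Claude

*Autonomous unpublished manuscript*

**Abstract:** Shan and Yang (2009) combined $M$ quantile regression estimators, using $N$ evaluation observations, with a remainder of order $\sqrt{\log(M)/N}$ in check risk. They assumed that every candidate stays within a fixed distance of the true quantile and that the errors have exponential moments. We keep their weights, change how the weights produce a prediction, and remove all conditions on the candidates. If the response is within a known root mean square distance $\sigma_0$ of a reference prediction, which may be zero, the remainder is $\sigma_0\sqrt{\log(M)/(2N)}$. For $n$ i.i.d. observations and any response distribution with a finite mean, we find the minimax remainder for fixed candidates. The formula is correct up to a universal factor, and up to a factor tending to one as $M\to\infty$, uniformly in $n$, the distribution and the probability level $\tau$. In particular, the square-root rate holds for arbitrary candidates exactly when the response has finite variance. A procedure that does not know the distribution is asymptotically minimax, constant included, when $M$ and $n\tau(1-\tau)$ both grow. A tuning-free inequality for time series is also given.

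*Key words and phrases:* Aggregation of estimators, check loss, heavy tails, minimax remainder, oracle inequality.

## 1. Introduction

One reason to combine quantile estimators is that some of them may be poor, and we cannot tell which. A guarantee that requires all of them to be uniformly close to the truth gives little protection against this. We ask what can be guaranteed when nothing is assumed about the candidates. We first recall the setting and the earlier work, and then state the problem.

### 1.1. Background on conditional quantile estimation

Fix $\tau\in(0,1)$, and write $\bar\tau=1-\tau$ and $v=\tau\bar\tau$. The check loss of Koenker and Bassett (1978) is
$$L(r)=\max(\tau r,-\bar\tau r).$$
The conditional $\tau$-quantile $q_\tau(x)$ of an integrable response $Y$ given $X=x$ minimizes $EL(Y-q(X))$. Check risk therefore puts linear, semiparametric and nonparametric estimators on a common scale; see Koenker (2005). Many of these estimators are not uniformly close to $q_\tau$. A linear fit with an unbounded predictor is the simplest example.

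### 1.2. Earlier work on combining estimators

Following Yang (2001) and Catoni (2004), Shan and Yang (2009) proposed adaptive quantile regression by mixing (AQRM), an exponentially weighted average of the candidates. They take i.i.d. data from the model $Y=m(X)+\sigma(X)\epsilon$, with a standardized error independent of $X$, and impose three further conditions.

1. Every candidate is within $A$ of $q_\tau$ almost surely.
2. The error has an exponential moment.
3. $|m-q_\tau|\le C_1$ and $\sigma^2\le C_2$.

Their Theorem 1 bounds the risk of AQRM, averaged over $N$ successive sample sizes, by that of the best candidate plus $\tilde C\sqrt{\log(M)/N}$.

Other results of this kind also restrict the candidates or their losses. For absolute loss with outcomes and predictions in $[0,1]$, Cesa-Bianchi et al. (1997) found the asymptotically sharp sequential remainder $\sqrt{\log(M)/(2N)}$. Audibert (2009) allows unbounded responses, with bounded prediction functions. The second-order bounds of Cesa-Bianchi, Mansour and Stoltz (2007), de Rooij et al. (2014) and Wintenberger (2017) involve the range of the losses. Berrisch and Ziel (2023) apply the last of these to quantiles. Moulin, Esposito and van der Hoeven (2025) replace the range by a second moment bound on the loss of every candidate. The recent results of Høgsgaard, Rebeschini and Wegel (2026) and Gao and Qian (2026) concern bounded losses.

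Close in spirit to our work, Mourtada, Vaškevičius and Zhivotovskiy (2021) compete with unbounded linear predictors under squared loss, assuming a bounded conditional second moment of the response. Rates faster than the square root are possible under conditions on the conditional distribution near its quantile (Steinwart and Christmann (2011)). We make no such assumption.

### 1.3. Problem of interest

We observe $(X_i,Y_i)$, $i=1,\dots,n$, and have $M\ge2$ candidate procedures. The $j$th gives a real-valued measurable estimate $\hat q_{j,i}(x)$ from the first $i-1$ observations. Fix $0\le n_0<n$ and put
$$N=n-n_0,\qquad \delta=\frac{\log M}{N},\qquad R_j=\frac1N\sum_{i=n_0+1}^nEL\big(Y_i-\hat q_{j,i}(X_i)\big)\in[0,\infty].$$
The benchmark is $\min_jR_j$, as in Shan and Yang (2009). The candidates need not be bounded or even integrable, and no location-scale model is assumed.

We improve their Theorem 1 in three steps. First, a single second moment replaces their three conditions, and the constant becomes explicit and asymptotically sharp. Second, we find the minimax remainder for each response distribution with a finite mean. Third, we attain that remainder without knowing the distribution. We are not aware of earlier results of any of these forms for unrestricted candidates.

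Several of our tools are borrowed. Predicting from the mixed loss, instead of averaging the candidates, is the idea of the aggregating algorithm of Vovk (1998). Haussler, Kivinen and Warmuth (1998) reduce outcomes in a bounded interval to its two endpoints, and Audibert (2009) allows a slack that depends on the observation. Our lower bound uses random candidates, as in Cesa-Bianchi et al. (1997), together with the test channel of rate-distortion theory (Cover and Thomas (2006, Chap. 10)). The new point is that, for check loss on the whole line, the slack can be chosen independently of the candidates. The best such slack can be computed, and it matches the lower bound.

Section 2 presents the method, its oracle inequalities and their optimality. Section 3 treats time series, Section 4 gives examples, and Section 5 concludes. Proofs are in the Appendix. The letters $c$ and $C$ denote positive universal constants, which in particular do not depend on $\tau$.

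## 2. Mixing Without Conditions on the Candidates

### 2.1. Weights and prediction rule

For $t\ge0$, define
$$\varphi(t)=\log\frac{\sinh(t/2)}{t/2},\qquad \gamma(t)=\varphi(t)-\tau\varphi(\tau t)-\bar\tau\varphi(\bar\tau t),$$
with $\varphi(0)=0$. Lemma 1 in the Appendix shows that $\gamma(t)\le v\min(t,t^2/8)$ and that $\gamma'/v$ is a distribution function on $[0,\infty)$.

Given $\lambda>0$, call a continuous function $h:\mathbb R\to[0,\infty)$ *admissible* if
$$\tau h(a)+\bar\tau h(b)\ge\frac{\gamma(\lambda(b-a))}{\lambda}\qquad\text{for all }a<b. \tag{2.1}$$
For example, $h(y)=\lambda y^2/8$ is admissible, because $\tau a^2+\bar\tau b^2\ge v(b-a)^2$.

Choose $\lambda$, an admissible $h$, and a reference prediction $\hat c_i(x)$ based on the first $i-1$ observations. The reference may be zero, one of the candidates, or an estimate of the conditional mean. The algorithm has three steps.

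1. For $i=n_0+1,\dots,n$, compute the AQRM weights, normalized to sum to one:
$$W_{j,i}\propto\exp\Big\{-\lambda\sum_{l=n_0+1}^{i-1}L\big(Y_l-\hat q_{j,l}(X_l)\big)\Big\}.$$
2. Form the mixed loss at a trial response $y$:
$$\mathcal L_i(x,y)=-\frac1\lambda\log\sum_{j=1}^MW_{j,i}\exp\{-\lambda L(y-\hat q_{j,i}(x))\}.$$
3. Predict by
$$\tilde q_i(x)=\sup_{y\in\mathbb R}\Big\{y-\frac{\mathcal L_i(x,y)+h(y-\hat c_i(x))}{\tau}\Big\}. \tag{2.2}$$
The overall estimator is $\tilde q=N^{-1}\sum_{i=n_0+1}^n\tilde q_i$.

**Remark.** The supremum in (2.2) is always finite. Some change to AQRM is unavoidable. If $Y\equiv0$ and the candidates are the constants $0$ and $K>0$, the averaged risk of AQRM is at least $\bar\tau K/(2N)$ for every $\lambda$, and $K$ is arbitrary.

### 2.2. Oracle inequalities

**Condition 0.** The pairs $(X_i,Y_i)$ and the test pair $(X,Y)$ are i.i.d.

**Condition A.** $N^{-1}\sum_{i=n_0+1}^nE(Y_i-\hat c_i(X_i))^2\le\sigma_0^2$ for a known $\sigma_0>0$.

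**Condition B.** The marginal distribution $G$ of $Y$ has a finite mean.

Write $\tilde R=N^{-1}\sum_{i=n_0+1}^nEL(Y_i-\tilde q_i(X_i))$. Under Condition 0, convexity of $L$ gives
$$EL(Y-\tilde q(X))\le\tilde R,$$
so every bound on $\tilde R$ below also holds for the risk of the overall estimator.

**Theorem 1.** *For any candidates, any $\lambda>0$, any admissible $h$, and every data sequence,*
$$\sum_{i=n_0+1}^nL(Y_i-\tilde q_i(X_i))\le\min_j\sum_{i=n_0+1}^nL(Y_i-\hat q_{j,i}(X_i))+\frac{\log M}{\lambda}+\sum_{i=n_0+1}^nh(Y_i-\hat c_i(X_i)). \tag{2.3}$$
*In particular, under Condition A, the choices $\lambda=\sqrt{8\delta}/\sigma_0$ and $h(y)=\lambda y^2/8$ give*
$$\tilde R\le\min_jR_j+\sigma_0\sqrt{\frac{\log M}{2(n-n_0)}}. \tag{2.4}$$

**Remarks.**

1. Under the assumptions of Shan and Yang, take $\hat c_i=\hat q_{1,i}$. Then Condition A holds with $\sigma_0^2=C_2+(A+C_1)^2$. This gives their inequality (2.1), and their bound for the overall estimator, with $\tilde C=\sigma_0/\sqrt2$. No exponential moment is used, and the other $M-1$ candidates are unrestricted.
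2. If $EY_i^2\le\sigma_0^2$ for all $i$, take $\hat c_i=0$. Then all $M$ candidates are unrestricted.

One might instead truncate the candidates at a level chosen in advance and apply a result for bounded candidates. This loses a power of $n$. Let $[f]_K$ denote $f$ truncated to $[-K,K]$.

**Proposition 1.** *Let $\tau=1/2$. For every $n$ and every nonrandom $K>0$, there are fixed candidates $f_1,f_2$ with the following property. Let $\hat w_1,\hat w_2\ge0$ be any weights computed from $n$ i.i.d. observations, with $\hat w_1+\hat w_2\le1$. Then, under some distribution with $EY^2\le1$, the risk of $\hat w_1[f_1]_K+\hat w_2[f_2]_K$ exceeds that of the better candidate by at least $n^{-1/3}/64$.*

### 2.3. The minimax remainder

In the rest of this section we take $\hat c_i=0$. To use another fixed reference function, subtract it from the response and from the candidates. Then $G$ is the distribution of the residual.

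For a distribution $G$ with a finite mean, let $q_G=G^{-1}(\tau)$. For $0<u<1$, pair a lower and an upper quantile:
$$a(u)=G^{-1}(\tau u),\qquad b(u)=G^{-1}(1-\bar\tau u),\qquad w(u)=b(u)-a(u).$$
The intervals $[a(u),b(u)]$ contain $q_G$ and shrink as $u$ increases. Define
$$\Psi_G(\delta)=\inf_{\lambda>0}\frac1\lambda\Big\{\delta+\int_0^1\gamma(\lambda w(u))\,du\Big\}. \tag{2.5}$$

The best admissible function is built as follows. For an interval $I=[l,r]$, put $L^I(y)=\bar\tau(l-y)_++\tau(y-r)_+$. For $d\ge0$, let
$$I_G(d)=[l_d,l_d+d],\qquad l_d=\max\Big\{q_G-d,\ \sup_u\min\big(a(u),b(u)-d\big)\Big\}.$$
Let $\zeta$ have distribution function $\gamma'/v$, and let $\zeta_T=\min(\zeta,T)$ for $0<T\le\infty$. For $s\ge0$, set
$$h_{G,s,T}(y)=E_\zeta\,L^{I_G(s\zeta_T)}(y).$$

We measure optimality as in Tsybakov (2003), by
$$\mathcal R_{n,M}(G)=\sup_{f_1,\dots,f_M}\ \inf_{\hat q}\ \sup_P\Big\{EL(Y-\hat q(X))-\min_jEL(Y-f_j(X))\Big\}.$$
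Here the $f_j$ are Borel functions on a Euclidean space of any dimension, and $\hat q$ is any estimator based on $n$ i.i.d. observations. The law $P$ ranges over all distributions of $(X,Y)$ under which $Y\sim G$ and some $f_j$ has finite risk.

**Theorem 2.** *Assume Conditions 0 and B.*

(i) *For every $\lambda>0$, the function $h_{G,1/\lambda,\infty}$ is admissible. With this choice, for any candidates,*
$$\tilde R\le\min_jR_j+\frac1\lambda\Big\{\delta+\int_0^1\gamma(\lambda w(u))\,du\Big\}.$$

(ii) *For all $n\ge1$, $M\ge2$ and $\tau\in(0,1)$,*
$$\max\Big\{c,\ 1-\frac{C}{(\log M)^{1/4}}\Big\}\,\Psi_G\Big(\frac{\log M}{n}\Big)\le\mathcal R_{n,M}(G)\le\Psi_G\Big(\frac{\log M}{n}\Big).$$

The next result gives the size of $\Psi_G$.

**Proposition 2.** *Let $G$ have a finite mean and let $\varepsilon=\min(1,\delta/v)$. Up to universal constant factors,*
$$\Psi_G(\delta)\asymp v\Big\{\int_0^\varepsilon w(u)\,du+\Big(\varepsilon\int_\varepsilon^1w(u)^2\,du\Big)^{1/2}\Big\}. \tag{2.6}$$
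*For fixed $G$ and $\tau$, as $\delta\to0$, we have $\Psi_G(\delta)\to0$ and*
$$\frac{\Psi_G(\delta)}{\sqrt\delta}\to\Big(\frac v2\int_0^1w(u)^2\,du\Big)^{1/2}. \tag{2.7}$$
*This limit is finite if and only if $G$ has finite variance.*

**Remarks.**

1. For fixed $G$, $\tau$ and $M$, the minimax remainder is $O(n^{-1/2})$ exactly when $G$ has finite variance. The second moment in Theorem 1 therefore cannot be weakened.
2. Let $G$ have mean zero and variance $\sigma_0^2$, with mass $\tau$ at one point and mass $\bar\tau$ at a larger point. The limit in (2.7) is then $\sigma_0/\sqrt2$. So, at every $\tau$, the constant in (2.4) is asymptotically sharp when $n_0=0$, $M\to\infty$ and $\log M=o(n)$.

### 2.4. Adapting to the response distribution

The first $n_0$ responses are not scored in the weights, so we can use them to choose $\lambda$ and $h$. Suppose $n_0\ge1$, let $\hat G$ be their empirical distribution, and put
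$$\kappa=n_0\min(\delta,v),\qquad T=16\sqrt{1+\kappa}.$$

1. Let $\hat s$ be the smallest minimizer of $\delta s+\int h_{\hat G,s,T}\,d\hat G$ over $s\ge0$.
2. If $\hat s>0$, run the algorithm of Section 2.1 with $\lambda=1/\hat s$ and $h=h_{\hat G,\hat s,T}$. If $\hat s=0$, take $\tilde q_i\equiv q_{\hat G}$.

**Theorem 3.** *Under Conditions 0 and B, for any candidates, this procedure satisfies*
$$\tilde R\le\min_jR_j+\big\{1+C(\kappa^{-1/4}+\kappa^{-1})\big\}\,\Psi_G\Big(\frac{\log M}{n-n_0}\Big).$$

It follows directly from (2.5) and $\gamma(t)\le vt$ that
$$\Psi_G(\theta\delta)\ge\theta\,\Psi_G(\delta)\quad(0<\theta\le1),\qquad \Psi_G(\delta)\le v\int_0^1w. \tag{2.8}$$
Hence, if $nv\ge1$ and $n_0=\lfloor n/2\rfloor$, the remainder in Theorem 3 is within a universal factor of $\mathcal R_{n,M}(G)$ for every $M\ge2$.

If $k=\min(\log M,nv)\to\infty$, take $n_0=\lceil n/\sqrt k\rceil$. Then $\kappa\ge\sqrt k$ and $n_0=o(n)$, so the remainder is at most $(1+o(1))\mathcal R_{n,M}(G)$. The $o(1)$ term is uniform over all $G$ with a finite mean, and $\tau$ may vary with $n$.

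## 3. Combining Quantile Estimators for Time Series

Theorem 1 uses no independence, so it already applies to time series. Its tuning parameter can be removed with the self-tuning device of de Rooij et al. (2014). Let $r_i=Y_i-\hat c_i(X_i)$ and
$$h_\lambda(y)=L(y)\min(1,\lambda|y|/4).$$

1. Start with $H_{n_0}=0$.
2. If $H_{i-1}=0$, predict $\tilde q_i=\hat c_i$ and set $H_i=L(r_i)$.
3. Otherwise put $\lambda_i=\log(M)/H_{i-1}$. Compute the weights, the mixed loss and (2.2) with $\lambda=\lambda_i$ and $h=h_{\lambda_i}$. Set $H_i=H_{i-1}+h_{\lambda_i}(r_i)$.

**Theorem 4.** *For any candidates, every data sequence and every set $O\subset\{n_0+1,\dots,n\}$, with sums running over $n_0<i\le n$,*
$$\sum_iL(Y_i-\tilde q_i(X_i))-\min_j\sum_iL(Y_i-\hat q_{j,i}(X_i))\le2\sum_{i\in O}L(r_i)+\Big\{(4+2\log M)\sum_{i\notin O}|r_i|L(r_i)\Big\}^{1/2}.$$
*In particular, for every $p\in[1,2]$, the left side is at most*
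$$3(4+2\log M)^{1-1/p}\Big(\sum_i|r_i|^p\Big)^{1/p}.$$

The set $O$ of outliers may be chosen after seeing the data. Taking $p=2$ and expectations gives a bound of the form in Theorem 3 of Shan and Yang (2009). It needs only the moment bound in Condition A, and $\sigma_0$ need not be known.

## 4. Examples

**Example 1 (the median).** For $\tau=1/2$ we have $\gamma(t)=\log\cosh(t/4)$. If $G$ is symmetric about zero, then
$$\Psi_G(\delta)=\inf_{\lambda>0}\frac{\delta+E\log\cosh(\lambda Y/2)}{\lambda}.$$
When the variance is finite, this is asymptotic to $\sqrt{\delta\operatorname{Var}(Y)/2}$ as $\delta\to0$. So the constant in (2.4) is asymptotically sharp even for a marginally normal response.

**Example 2 (heavy tails).** Suppose $P(|Y|>y)\asymp y^{-\alpha}$ as $y\to\infty$, and fix $\tau$. Then $w(u)\asymp u^{-1/\alpha}$ near zero. By (2.6), as $\delta=\log(M)/n\to0$, the minimax remainder has order
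$$\delta^{1-1/\alpha}\ \ (1<\alpha<2),\qquad \sqrt{\delta\log(1/\delta)}\ \ (\alpha=2),\qquad \sqrt\delta\ \ (\alpha>2).$$

**Example 3 (extreme levels).** If $G$ is uniform on $[0,1]$, then $w(u)=1-u$. The minimax remainder has order $\min\{v,\sqrt{v\log(M)/n}\}$, uniformly in $\tau$, $n$ and $M$.

## 5. Concluding Remarks

Under check loss, the worst-case cost of combining unrestricted candidates is determined by the distribution of the response, through (2.5). The weights of Shan and Yang suffice to attain it, once the weighted average is replaced by (2.2).

The optimality is in the worst case over joint distributions with a given response marginal, so it does not exclude faster rates under further assumptions on the conditional distribution. For bounded $M$, we determine the minimax remainder only up to a constant factor. Our risk bounds are in expectation, and their benchmark is the averaged risk used in the original theorem.

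## Appendix: Proofs

### A.1. Two lemmas

For $t>0$ and $p\in[0,1]$, write $z_0(p)=1-p+pe^{-\bar\tau t}$ and $z_1(p)=p+(1-p)e^{-\tau t}$.

**Lemma 1.** (a) *We have*
$$\gamma(t)=vt+\max_{0\le p\le1}\{\tau\log z_0(p)+\bar\tau\log z_1(p)\}. \tag{A.1}$$
*The maximizer $p_t$ satisfies $\min(p_t,1-p_t)\ge1/(2+t)$. At $p_t$, the functions $z_0$ and $z_1$ take the values*
$$Z_0=\frac{\tau(1-e^{-t})}{1-e^{-\tau t}},\qquad Z_1=\frac{\bar\tau(1-e^{-t})}{1-e^{-\bar\tau t}},$$
*and both are at least $1/(1+t)$.*

(b) *The function $\gamma$ is convex, and*
$$v(t-2\sqrt t)\le2v\varphi(t)\le\gamma(t)\le v\min(t,t^2/8).$$
*Consequently $\gamma'/v$ is a distribution function, $\gamma(t)=vE(t-\zeta)_+$, and $P(\zeta\le T)\ge1-2/\sqrt T$.*

**Proof.** (a) Put $\alpha=1-e^{-\bar\tau t}$ and $\beta=1-e^{-\tau t}$. For every $p$, we have $\beta z_0(p)+\alpha z_1(p)=1-e^{-t}$. On this line, $\tau\log z_0+\bar\tau\log z_1$ is largest at $(Z_0,Z_1)$. That point corresponds to
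$$p_t=\frac{1-Z_0}{\alpha}=\frac1{\alpha\beta}\int_0^t\tau e^{-\tau x}(1-e^{-\bar\tau x})\,dx.$$
By concavity, $1-e^{-\bar\tau x}\ge\alpha x/t$ on $[0,t]$. Using also $e^y-1\ge y+y^2/2$ for $y\ge0$, we get
$$p_t\ge\frac1{\tau t}-\frac1{e^{\tau t}-1}\ge\frac1{2+\tau t}.$$
Symmetrically, $1-p_t\ge1/(2+\bar\tau t)$. In particular $p_t\in[0,1]$.

Since $\log\{(1-e^{-t})/t\}=\varphi(t)-t/2$, we have $\tau\log Z_0+\bar\tau\log Z_1=\gamma(t)-vt$, which proves (A.1). Finally, $Z_0$ and $Z_1$ are at least $(1-e^{-t})/t\ge1/(1+t)$.

(b) By (A.1), $\gamma$ is a maximum of convex functions of $t$, and $\gamma(t)\le vt$. Hoeffding's lemma gives
$$\log z_0\le-p\bar\tau t+\bar\tau^2t^2/8,\qquad \log z_1\le-(1-p)\tau t+\tau^2t^2/8,$$
so $\gamma(t)\le vt^2/8$.

The function $\varphi$ is the cumulant generating function of the uniform law on $[-1/2,1/2]$. It is therefore nonnegative and convex, and $\varphi(\theta t)\le\theta\varphi(t)$ for $\theta\in[0,1]$. Hence $\gamma\ge(1-\tau^2-\bar\tau^2)\varphi=2v\varphi$. Also, $2\varphi(t)\ge t-2\log(1+t)\ge t-2\sqrt t$.

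These bounds and convexity show that $\gamma'$ increases from $0$ to $v$, and that $\gamma'(T)\ge\gamma(T)/T\ge v(1-2/\sqrt T)$. Integrating $\gamma'$ gives $\gamma(t)=vE(t-\zeta)_+$. ∎

Put $\Phi_G(d)=v\int_0^1(w(u)-d)_+\,du$. This function is convex and nonincreasing. By Lemma 1,
$$E\Phi_G(s\zeta)=s\int_0^1\gamma(w(u)/s)\,du\qquad(s>0). \tag{A.2}$$

**Lemma 2.** *The function $h=h_{G,s,T}$ is nonnegative, convex and 1-Lipschitz, and it vanishes at $q_G$. If $s>0$, it is admissible for $\lambda=1/s$. For every distribution $G'$ with a finite mean,*
$$\int h\,dG'\ge E\Phi_{G'}(s\zeta_T),$$
*with equality when $G'=G$.*

**Proof.** For an interval $I=[l,l+d]$ and $a\le b$,
$$\tau L^I(a)+\bar\tau L^I(b)\ge v\{(l-a)_++(b-l-d)_+\}\ge v(b-a-d)_+. \tag{A.3}$$
Equality holds throughout if $l$ lies between $a$ and $b-d$, because one of $I$ and $[a,b]$ then contains the other.

For all $u$ and $u'$, we have $\min(a(u'),b(u')-d)\le\max(a(u),b(u)-d)$. Indeed, $a(u')\le a(u)$ if $u'\le u$, and $b(u')\le b(u)$ otherwise. Also $q_G-d\le b(u)-d$. So $l_d$ lies between $a(u)$ and $b(u)-d$ for every $u$. Moreover, $l_d$ is continuous in $d$, and $q_G\in I_G(d)$. The first assertion follows.

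Averaging (A.3) over $d=s\zeta_T$ and using $\zeta_T\le\zeta$ gives (2.1).

If $U$ is uniform on $(0,1)$, then $G$ is the mixture of the laws of $a(U)$ and $b(U)$ with weights $\tau$ and $\bar\tau$. The same holds for $G'$ with its own quantile pairs. Integrating (A.3) over those pairs gives $\int L^{I_G(d)}dG'\ge\Phi_{G'}(d)$, with equality if $G'=G$. Now average over $d=s\zeta_T$. ∎

### A.2. Proof of Theorem 1

Fix $i$ and $x$, and drop them from the notation. Let $a<b$ and $t=\lambda(b-a)$. Write the point of $[a,b]$ nearest to $\hat q_j$ as $a+\theta_j(b-a)$. Whatever the value of $\hat q_j$,
$$\lambda L(a-\hat q_j)\ge\bar\tau t\theta_j,\qquad \lambda L(b-\hat q_j)\ge\tau t(1-\theta_j).$$
Let $p=\sum_jW_j\theta_j$. Convexity of the exponential gives $e^{-\lambda\mathcal L(a)}\le z_0(p)$ and $e^{-\lambda\mathcal L(b)}\le z_1(p)$. By (A.1),
$$\tau\mathcal L(a)+\bar\tau\mathcal L(b)\ge v(b-a)-\gamma(t)/\lambda.$$

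Put $Q(y)=\mathcal L(y)+h(y-\hat c)\ge0$. Admissibility yields $\tau Q(a)+\bar\tau Q(b)\ge v(b-a)$, that is,
$$b-Q(b)/\tau\le a+Q(a)/\bar\tau.$$
This also holds for $b\le a$, since $Q\ge0$. So the supremum in (2.2) is finite, and it lies in $[y-Q(y)/\tau,\ y+Q(y)/\bar\tau]$ for every $y$. It is measurable because it can be taken over the rationals. We have shown that
$$L(y-\tilde q_i(x))\le\mathcal L_i(x,y)+h(y-\hat c_i(x))\qquad\text{for all }x,y. \tag{A.4}$$

Define
$$F_i(\lambda)=-\frac1\lambda\log\Big[\frac1M\sum_j\exp\Big\{-\lambda\sum_{l=n_0+1}^iL(Y_l-\hat q_{j,l}(X_l))\Big\}\Big].$$
Then $\mathcal L_i(X_i,Y_i)=F_i(\lambda)-F_{i-1}(\lambda)$ and $F_{n_0}=0$. Also, $F_n(\lambda)$ is at most the smallest cumulative loss plus $\log(M)/\lambda$. Summing (A.4) proves (2.3).

For (2.4), take expectations in (2.3); all terms are nonnegative. The remainder is at most $\delta/\lambda+\lambda\sigma_0^2/8=\sigma_0\sqrt{\delta/2}$. ∎

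### A.3. Proof of Proposition 1

Put $z=n^{1/3}$. Suppose first that $K\le z$. Let $Y=X$ equal $2z$ with probability $1/(4z^2)$ and zero otherwise, and let $f_1(x)=f_2(x)=x$. The candidates have risk zero, while the combination has risk at least $1/(8z)$.

Now suppose that $K>z$. Let $X\in\{0,1,2\}$, $Y=1\{X=0\}$ and $f_j(x)=1\{x=0\}+z1\{x=j\}$, so that truncation has no effect. With $\eta=1/(2z)$, define
$$P_\pm(X=1)=\frac{1\pm\eta}{8z},\qquad P_\pm(X=2)=\frac{1\mp\eta}{8z}.$$
Given the weights, twice the risk equals
$$(1-\hat w_1-\hat w_2)P_\pm(X=0)+\hat w_1\frac{1\pm\eta}8+\hat w_2\frac{1\mp\eta}8,$$
and $P_\pm(X=0)\ge3/4$. The two excess risks are therefore at least $(\eta/8)E_+(1-\hat w_2)$ and $(\eta/8)E_-\hat w_2$.

The Kullback–Leibler divergence between the two sample laws is at most $n\eta^2/z=1/4$. By Pinsker's inequality, their total variation distance is less than $1/2$. So one of the excess risks is at least $\eta/32=1/(64z)$. ∎

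### A.4. Proof of Theorem 2

Part (i) follows from (2.3), Lemma 2 and (A.2). Taking $n_0=0$ and the infimum over $\lambda$ gives the upper bound in (ii). We prove the lower bound in five steps.

*Step 1: a pair of dependent bits.* Fix $t>0$. Start from independent bits $S$ and $B$ with $P(S=1)=p_t$ and $P(B=1)=\bar\tau$. Multiply their joint law by
$$\Lambda_t(S,B)=e^{-tL(B-S)}/Z_B\le1+t.$$
For fixed $B$, this factor averages to one over $S$, because $Z_B=z_B(p_t)$. For fixed $S$, it averages to one over $B$, because the formulas in Lemma 1 give
$$\frac{\tau}{Z_0}+\frac{\bar\tau e^{-\tau t}}{Z_1}=\frac{\tau e^{-\bar\tau t}}{Z_0}+\frac{\bar\tau}{Z_1}=1.$$
So the new law is a probability law with the same marginals. Under it, define $g(t)=v-EL(B-S)$ and $\iota(t)=E\log\Lambda_t\ge0$. By (A.1),
$$\iota(t)=tg(t)-\gamma(t),\qquad\text{and hence}\qquad \gamma(t)/t\le g(t)\le v. \tag{A.5}$$
At $t=0$, put $p_0=1/2$, $\Lambda_0=1$ and $g=\iota=0$. Then $\iota$ is continuous on $[0,\infty)$.

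The variable $D=P(B=1\mid S)-\bar\tau$ has mean zero, so $D=\Delta_t(S-p_t)$ for some number $\Delta_t$. For $z\in[0,1]$,
$$E\{L(B-z)\mid S\}=v+\tau D-zD. \tag{A.6}$$
Taking $z=S$ shows that $g(t)=\Delta_tp_t(1-p_t)$. Thus $\Delta_t\ge0$ and $ED_+=g(t)$.

*Step 2: choosing the strength of dependence.* Let $\delta'>0$ and $T>4$. We claim that there is a measurable $t:(0,1)\to[0,T]$ with
$$\mathcal I:=\int_0^1\iota(t(u))\,du\le\delta',\qquad V:=\int_0^1w(u)g(t(u))\,du\ge\Big(1-\frac2{\sqrt T}\Big)\Psi_G(\delta'). \tag{A.7}$$
Note that $g(T)\ge v(1-2/\sqrt T)$, by (A.5) and Lemma 1. Consider $t(u)=\min(\lambda w(u),T)$. The resulting $\mathcal I$ is continuous in $\lambda$ and tends to zero as $\lambda\to0$.

Suppose that $\mathcal I=\delta'$ for some $\lambda$. Then
$$\Psi_G(\delta')\le\frac1\lambda\int_0^1\{\iota(t(u))+\gamma(\lambda w(u))\}\,du.$$
Where $\lambda w\le T$, the integrand equals $\lambda wg(t)$. Elsewhere it is at most $Tg(T)+v(\lambda w-T)\le v\lambda w$, since $\gamma'\le v$. This gives (A.7).

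Otherwise $\mathcal I<\delta'$ for every $\lambda$. Let $\lambda\to\infty$ and take $t=T1\{w>0\}$. Then $\mathcal I\le\delta'$ and $V=g(T)\int w$, so (A.7) follows from (2.8).

*Step 3: the distributions.* Under $P_0$, let $U$ be uniform on $(0,1)$. Given $U$, let $S_1,\dots,S_M,B$ be independent bits, with $P(S_j=1\mid U)=p_{t(U)}$ and $P(B=1\mid U)=\bar\tau$. Put
$$dP_j=\Lambda_{t(U)}(S_j,B)\,dP_0,\qquad X=(U,S_1,\dots,S_M),$$
$$Y=a(U)+Bw(U),\qquad f_j(X)=a(U)+S_jw(U).$$
By Step 1, $Y\sim G$ under every $P_j$, and the law of $X$ does not depend on $j$.

We may let the estimator observe the bits $B$ in the sample. We may also assume that it has the form $a(U)+zw(U)$, where $z\in[0,1]$ depends on $X$ and the sample, because projection onto $[a(U),b(U)]$ cannot increase the loss.

Let $D_j=\Delta_{t(U)}(S_j-p_{t(U)})$. By (A.6), the estimator has risk $v\int w-E_j\{w(U)zD_j\}$ under $P_j$, while $f_j$ has risk $v\int w-V$. Give $j$ the uniform prior, and let $\pi=(\pi_1,\dots,\pi_M)$ be its posterior given the sample. The test covariate is independent of $j$ and the sample. Therefore
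$$\mathcal R_{n,M}(G)\ge V-E\Big\{w(U)\Big(\sum_j\pi_jD_j\Big)_+\Big\}. \tag{A.8}$$

*Step 4: large $M$.* Given $U$, the $D_j$ are independent and centered, with variance $g(t)^2/\{p_t(1-p_t)\}$, where $t=t(U)$. Lemma 1 gives $4p_t(1-p_t)\ge1/(1+T)$. The mean positive part of a centered variable is at most half its standard deviation. Hence, for any fixed nonnegative vector $x$,
$$E\Big\{w(U)\Big(\sum_jx_jD_j\Big)_+\Big\}\le V\min\big\{\|x\|_1,\sqrt{1+T}\,\|x\|_2\big\}. \tag{A.9}$$

Let $\Sigma_j$ be the log likelihood ratio of the sample under $P_j$ against $P_0$. Then $\pi_j=e^{\Sigma_j}/\sum_ke^{\Sigma_k}$, and the sample has density $M^{-1}\sum_ke^{\Sigma_k}$ with respect to $P_0^n$. For a threshold $\rho$, split $\pi=\pi'+\pi''$, where $\pi_j'=\pi_j1\{\Sigma_j>\rho\}$. We have
$$E\|\pi'\|_1=P_1^n(\Sigma_1>\rho),\qquad E\|\pi''\|_2^2=\frac1ME_0\sum_je^{\Sigma_j}\pi_j1\{\Sigma_j\le\rho\}\le\frac{e^\rho}M.$$
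By (A.8) and (A.9),
$$\mathcal R_{n,M}(G)\ge V\Big\{1-P_1^n(\Sigma_1>\rho)-\sqrt{(1+T)e^\rho/M}\Big\}. \tag{A.10}$$

For all real $y$, we have $y^2\le(2+y_+)(y-1+e^{-y})$. For $y\le0$ this follows from the exponential series. For $y\ge0$, the difference of the two sides is $y-2+(2+y)e^{-y}$, which vanishes at zero and is nondecreasing. Apply the inequality to $y=\log\Lambda_{t(U)}(S_1,B)$, for which $E_1e^{-y}=1$. It shows that, under $P_1^n$, the sum $\Sigma_1$ has mean $n\mathcal I$ and variance at most $\{2+\log(1+T)\}n\mathcal I$.

Let $\ell=\log M>16$, and choose
$$\eta=\ell^{-1/4},\qquad T=4\sqrt\ell,\qquad \delta'=(1-2\eta)\ell/n,\qquad \rho=(1-\eta)\ell.$$
By Chebyshev's inequality, the two terms subtracted in (A.10) sum to at most
$$\frac{2+\log(1+T)}{\sqrt\ell}+\sqrt{(1+T)e^{-\ell^{3/4}}}\le C\eta.$$
By (A.7) and (2.8), $V\ge(1-\eta)(1-2\eta)\Psi_G(\ell/n)$. After enlarging $C$, we obtain
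$$\mathcal R_{n,M}(G)\ge(1-C\ell^{-1/4})\Psi_G(\ell/n)$$
whenever the factor on the right is positive.

*Step 5: bounded $M$.* Use the construction with two candidates, $T=16$ and $\delta'=1/(8n)$. Summing over the four values of $(S_1,S_2)$ gives
$$E\{(\pi_1D_1+\pi_2D_2)_+\mid U,\pi\}=g(t)\max(p_t,1-p_t,\pi_1,\pi_2)\le g(t)\Big\{1-\frac{\min(\pi_1,\pi_2)}9\Big\}.$$
The last step uses $\min(p_t,1-p_t)\ge1/18$.

By Pinsker's inequality, each of $P_1^n$ and $P_2^n$ is within $1/4$ of $P_0^n$ in total variation. Hence $E\min(\pi_1,\pi_2)\ge1/4$. Now (A.7) and (A.8) give
$$\mathcal R_{n,2}(G)\ge V/36\ge\Psi_G(1/(8n))/72.$$
Candidates may be repeated, so $\mathcal R_{n,M}\ge\mathcal R_{n,2}$. By (2.8), $\mathcal R_{n,M}(G)\ge\Psi_G(\log(M)/n)/(576\log M)$ for every $M\ge2$. Together with Step 4, this proves (ii). ∎

### A.5. Proof of Proposition 2

Since $\varphi(t)\asymp\min(t,t^2)$, Lemma 1 gives
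$$\Psi_G(\delta)\asymp v\inf_{s>0}Q(s),\qquad Q(s)=\frac{\delta s}v+\int_0^1\min(w,w^2/s).$$
For the upper bound in (2.6), bound the integrand by $w$ on $(0,\varepsilon)$ and by $w^2/s$ elsewhere, and minimize over $s$.

For the lower bound, $w\le s+\min(w,w^2/s)$ implies $\int_0^\varepsilon w\le Q(s)$. Since $w$ is nonincreasing, $\max(w(u),s)\le Q(s)/\varepsilon$ for $u\ge\varepsilon$. The identity $w^2=\max(w,s)\min(w,w^2/s)$ then gives $\varepsilon\int_\varepsilon^1w^2\le Q(s)^2$. This proves (2.6). The argument is a case of the interpolation formula of Holmstedt (1970).

By dominated convergence, $\int\min(w,w^2/s)\to0$ as $s\to\infty$. Hence $\Psi_G(\delta)\to0$.

The upper bound in (2.7) follows from $\gamma(t)\le vt^2/8$. For the lower bound, assume $\int w>0$ and replace $w$ by $w_K=\min(w,K)$, which can only decrease (2.5). The function $\lambda^{-1}\int\gamma(\lambda w_K)$ is positive and nondecreasing in $\lambda$, so only $\lambda\to0$ matters as $\delta\to0$. Since $\gamma(t)\sim vt^2/8$ at zero, this function is asymptotic to $\lambda v\int w_K^2/8$. Minimizing over $\lambda$ and then letting $K\to\infty$ proves (2.7).

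Finally, $w^2$ lies between $(b-q_G)^2+(q_G-a)^2$ and twice that quantity. So $\int w^2<\infty$ exactly when $G$ has finite variance. ∎

### A.6. Proof of Theorem 3

By Lemma 2, the criterion defining $\hat s$ equals $\delta s+E\Phi_{\hat G}(s\zeta_T)$. It is continuous and convex and tends to infinity, so $\hat s$ is well defined. Write $\hat h=h_{\hat G,\hat s,T}$ and $\hat J=\delta\hat s+\int\hat h\,dG$.

If $\hat s>0$, inequality (2.3) applies. If $\hat s=0$, the loss at time $i$ is exactly $\hat h(Y_i)$. The responses after time $n_0$ are independent of $\hat G$, so
$$\tilde R\le\min_jR_j+E\hat J.$$
It remains to bound $E\hat J$.

*Step 1: an empirical process bound.* Put $m=n_0$, $\eta=2/\sqrt T\le1/2$, and
$$\xi=\sup_y\big\{|\hat G(y)-G(y)|-\eta\min(G(y),1-G(y))\big\}\ge0.$$
We claim that, for every fixed nonnegative function $\phi$,
$$E\Big(\xi\int\phi\,d\hat G\Big)\le\frac C{\eta m}\int\phi\,dG. \tag{A.11}$$

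Represent $\hat G$ as $U_m\circ G$, where $U_m$ is a uniform empirical distribution function. Let $Z(x)=\sup_{u\le\min(x,1/2)}|U_m(u)-u|$. The process $(U_m(u)-u)/(1-u)$ is a martingale. Doob's inequality and the binomial fourth moment give $EZ(x)^4\le C(x/m)^2$ for $x\ge1/m$. With $x_k=2^k/(\eta^2m)$,
$$E\sup_{u\le1/2}\{|U_m(u)-u|-\eta u\}\le EZ(x_0)+\sum_{k\ge0}\frac{EZ(x_{k+1})^4}{(\eta x_k)^3}\le\frac C{\eta m}.$$
Here we used $(Z-z)_+\le Z^4/z^3$. The range $u\ge1/2$ is symmetric, so $E\xi\le C/(\eta m)$.

Changing one observation changes $\xi$ by at most $1/m$. Hence $E(\xi\mid Y_i)\le E\xi+1/m$, which proves (A.11).

*Step 2: comparison with a fixed choice.* Fix $s>0$, and put $h=h_{G,s,T}$ and $J=\delta s+\int h\,dG$. By the definition of $\hat s$ and Lemma 2,
$$\delta\hat s+\int\hat h\,d\hat G\le\delta s+\int h\,d\hat G. \tag{A.12}$$
Integration by parts gives
$$\hat J-J\le\int(\hat h-h)\,d(G-\hat G)\le\int|\hat h'-h'|\,\{\eta\min(G,1-G)+\xi\}\,dy.$$
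Since $h$ is convex and nonnegative and vanishes at $q_G$,
$$\int|h'|\min(G,1-G)\,dy\le\int_{-\infty}^{q_G}(-h')G\,dy+\int_{q_G}^\infty h'(1-G)\,dy=\int h\,dG.$$
The same holds for $\hat h$, splitting the integral at $q_{\hat G}$.

If $q\in I$, the derivatives of $L^I$ and $L(\cdot-q)$ differ by at most the length of $I$ in $L^1(dy)$. The derivatives of $L(\cdot-q)$ and $L(\cdot-q')$ differ by $|q-q'|$ in that norm. Therefore
$$(1-\eta)\hat J\le(1+\eta)J+\xi\big(T\hat s+Ts+|q_{\hat G}-q_G|\big). \tag{A.13}$$

*Step 3: the last term of (A.13).* By (A.11) and (A.12), both $E(\xi\hat s)$ and $E(\xi s)$ are at most $CJ/(\eta m\delta)$.

The law $\hat G$ has mass at least $\tau$ on $(-\infty,q_{\hat G}]$ and at least $\bar\tau$ on $[q_{\hat G},\infty)$. Hence
$$v|q_{\hat G}-q_G|\le\int L(y-q_G)\,d\hat G(y).$$
Also $\int L(y-q_G)\,dG(y)=v\int w$, and
$$\int_0^1w\le Ts+\frac{\Phi_G(Ts)}v\le Ts+\frac1v\int h\,dG\le\frac{TJ}{\min(\delta,v)}.$$
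So (A.11) gives $E(\xi|q_{\hat G}-q_G|)\le CTJ/(\eta\kappa)$. Taking expectations in (A.13),
$$(1-\eta)E\hat J\le\Big(1+\eta+\frac{CT}{\eta\kappa}\Big)J.$$

*Step 4: removing the cap $T$.* Since $\Phi_G$ is nonincreasing, Lemma 1 gives
$$E\Phi_G(s\zeta_T)\le E\{\Phi_G(s\zeta)\mid\zeta\le T\}\le\frac{E\Phi_G(s\zeta)}{1-\eta}.$$
By (A.2), $\inf_sJ\le\Psi_G(\delta)/(1-\eta)$. Finally, $\eta\le\kappa^{-1/4}$ and
$$\frac T{\eta\kappa}=\frac{32(1+\kappa)^{3/4}}\kappa\le32(\kappa^{-1}+\kappa^{-1/4}).$$
The theorem follows. ∎

### A.7. Proof of Theorem 4

We first check that $h_\lambda$ is admissible. Let $a<b$, and write $a_-=(-a)_+$. By Lemma 1,
$$\frac{\gamma(\lambda(b-a))}\lambda\le\frac{\gamma(2\lambda a_-)+\gamma(2\lambda b_+)}{2\lambda}\le\tau h_\lambda(a)+\bar\tau h_\lambda(b).$$
So (A.4) holds in every round with $H_{i-1}>0$.

The functions $F_i$ of Section A.2 are nonnegative, and they are nonincreasing in $\lambda$ by the power mean inequality. The sequence $\lambda_i$ is nonincreasing, so $F_{i-1}(\lambda_i)\ge F_{i-1}(\lambda_{i-1})$ for consecutive such rounds. If there are any such rounds, their mixed losses $F_i(\lambda_i)-F_{i-1}(\lambda_i)$ therefore sum to at most $F_n(\lambda_n)$. This is at most the smallest cumulative loss plus $H_{n-1}$. In each remaining round the loss equals $H_i-H_{i-1}$. Hence the left side in the theorem is at most $2H_n$.

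The increments $e_i=H_i-H_{i-1}$ satisfy
$$e_i\le L(r_i)\le|r_i|,\qquad H_{i-1}e_i\le\tfrac14\log(M)\,|r_i|L(r_i).$$
Thus
$$\Big(\sum_{i\notin O}e_i\Big)^2\le\sum_{i\notin O}(2H_{i-1}e_i+e_i^2)\le\Big(1+\frac{\log M}2\Big)\sum_{i\notin O}|r_i|L(r_i).$$
Together with $\sum_{i\in O}e_i\le\sum_{i\in O}L(r_i)$, this proves the first assertion.

For the second, put $\ell'=4+2\log M$, $z=(\sum_i|r_i|^p/\ell')^{1/p}$ and $O=\{i:|r_i|>z\}$. Then $\sum_{i\in O}|r_i|\le\ell'z$ and $\sum_{i\notin O}r_i^2\le\ell'z^2$. The bound is therefore at most $3\ell'z$. ∎
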